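\documentclass[reqno]{amsart}
\usepackage{amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\CC}{\mathbb C}
\newcommand{\fS}{\mathfrak S}

\begin{document}

\title[Loop equations at finite $N$]{Collective variables and the loop equations for unitary matrices at finite $N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the method of collective variables the traces of words in random matrices are treated as independent unknowns, and the matrix size $N$ survives only as a parameter in an infinite hierarchy of linear equations. For unitary matrix models and $U(N)$ lattice gauge theory this hierarchy is the full set of finite $N$ loop (Schwinger--Dyson) equations. We show, at any coupling and without assuming positivity or trace identities, that a nonzero solution which is bounded in the manner of Wilson loop expectations exists only for integer $N$. For $N\ge0$ it satisfies all the trace identities of $N\times N$ matrices, and on a finite graph it is a multiple of the matrix integral. On a finite graph we also find all solutions growing at most exponentially with the total length of the loops. For integer $N$ they have a basis consisting of the matrix integral and an explicit infinite sequence of further solutions. For a real action, and with positivity added, we identify the bounded solutions on an infinite lattice with the Gibbs states, and the solutions of the collective Fokker--Planck equation for finitely many matrices with the laws of the matrix diffusion.
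\end{abstract}

\maketitle

\section{Introduction}

The simplest statistics of a random unitary matrix are the traces of its powers, $p_k=\Tr U^k$. When $U$ has Haar distribution on $U(N)$, it is classical that
\begin{equation}\label{min}
\av{p_kp_{-k}}=\min(k,N),\qquad k\ge1 .
\end{equation}
One way to study such averages is to integrate by parts. With $p_0=N$, and $F$ any polynomial in the other $p_l$, this gives the loop equations
\begin{equation}\label{vir}
\Big\langle \sum_{l\ne0}l\,p_{l+k}\frac{\partial F}{\partial p_l}+F\sum_{j=0}^{k-1}p_jp_{k-j}\Big\rangle=0,\qquad k\ge0,
\end{equation}
together with their images under $p_l\mapsto p_{-l}$.

The equations (\ref{vir}) make sense for any complex $N$, with the $p_l$ regarded as independent variables. Read in this way they do not determine the averages. As an illustration, let $p_1,p_2,\dots$ be the independent complex Gaussians of variance $1,2,\dots$ which arise for $N\to\infty$ \cite{DS}, and let $p_{-k}=\bar p_k$. Gaussian integration by parts shows that (\ref{vir}) then holds for every $N$, although (\ref{min}) fails. What has been left out is that only finitely many traces of an $N\times N$ matrix are independent.

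The method of collective variables \cite{JS} leaves this out by design. Forrester and Grela \cite{FG} use the method to obtain the hydrodynamics of Gaussian and chiral Dyson Brownian motion. They point out that the passage to infinitely many variables is not a bijection at finite $N$, and so ask of it only macroscopic information. Our interest is in how much is really lost. We answer this for unitary matrices, and for any number of them, so that lattice gauge theory is included.

Specifically, let $G$ be a connected, locally finite graph with at least one cycle. Multiple edges and self-loops are allowed, so an $r$-matrix model corresponds to one vertex and $r$ edges. Write $u^{-1}$ for the reversal of an oriented edge $u$. A \emph{loop} is a closed path, taken up to cyclic rotation and the insertion or removal of backtracks $uu^{-1}$. Fix $N\in\CC$. Let $\cA$ be the algebra of complex polynomials in independent variables $W(\gamma)$, one for each nontrivial loop, and put $W(\gamma)=N$ for the trivial loop. If $w$ is a closed path based at the initial vertex of $u$, define a derivation $\partial_{u,w}$ of $\cA$ and an element $\delta_u(w)\in\cA$ by
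\begin{align}
\partial_{u,w}W(\gamma)&=\sum_{\gamma=aub}W(awub)-\sum_{\gamma=au^{-1}b}W(au^{-1}wb),\label{join}\\
\delta_u(w)&=\sum_{w=aub}W(a)W(ub)-\sum_{w=au^{-1}b}W(au^{-1})W(b).\label{split}
\end{align}
The two terms produced by a backtrack cancel, so these are well defined.

An \emph{action} $S$ is a formal complex linear combination of monomials, with each edge occurring in only finitely many of them. The main example is Wilson's action $g\sum_p(W(p)+W(p^{-1}))$, summed over the plaquettes of a lattice. A \emph{solution of the loop equations} is a linear functional $\av{\cdot}$ on $\cA$ such that
\begin{equation}\label{LE}
\big\langle \partial_{u,w}F+\big(\delta_u(w)+\partial_{u,w}S\big)F\big\rangle=0\qquad\text{for all }u,\ w\text{ and }F\in\cA .
\end{equation}
These are the equations of Makeenko and Migdal \cite{MM}; see \cite{Ch,SSZ,CPS} for rigorous treatments at finite $N$. We impose them for every $w$, whether or not it begins with $u$. In lattice terminology, the backtrack equations are included.

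For finite $G$ and integer $N\ge0$, attach a matrix $U_u\in U(N)$ to each edge, with $U_{u^{-1}}=U_u^{-1}$, and let $W(\gamma)$ be the trace of the product along $\gamma$. Then
\begin{equation}\label{MI}
F\mapsto\int Fe^S\,dU
\end{equation}
solves (\ref{LE}), where $dU$ is Haar measure. (For $N=0$ all traces are zero.) The traces obey the Mandelstam, or trace, identities $\Delta=0$, where
\begin{equation}\label{Del}
\Delta(\gamma_0,\dots,\gamma_N)=\sum_{\sigma\in\fS_{N+1}}\operatorname{sgn}(\sigma)\prod_{\text{cycles }(i_1\dots i_j)\text{ of }\sigma}W(\gamma_{i_1}\cdots\gamma_{i_j})
\end{equation}
and the $\gamma_i$ are closed paths with a common base point \cite{Pr,Gi}.

For a monomial $M=W(\gamma_1)\cdots W(\gamma_n)$ in nontrivial loops, let $n(M)=n$, and let $|M|$ be the total length of the loops after removing backtracks. We call a functional
\begin{equation}\label{growth}
\begin{aligned}
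&\text{\emph{bounded}}&&\text{if }|\av M|\le CK^{n(M)},\\
&\text{\emph{of exponential type}}&&\text{if }|\av M|\le CK^{|M|},
\end{aligned}
\end{equation}
for some constants $C,K\ge1$ and all $M$. The first condition implies the second, and (\ref{MI}) is bounded because $|W(\gamma)|\le N$. Our main result is that boundedness restores everything that was left out.

\begin{theorem}\label{T1}
Let $N\in\CC$, let $S$ be any action, and let $\av\cdot$ be a nonzero bounded solution of \eqref{LE}. Then $N$ is an integer. If $N\ge0$, then
\begin{enumerate}
\item[(a)] $\av{\Delta(\gamma_0,\dots,\gamma_N)F}=0$ for all $\gamma_0,\dots,\gamma_N$ and all $F\in\cA$;
\item[(b)] if $G$ is finite, $\av\cdot$ is a constant multiple of the matrix integral \eqref{MI}.
\end{enumerate}
\end{theorem}

Negative integers give nothing new, since $W\mapsto-W$ turns the equations for $N$ into those for $-N$. The next theorem shows that boundedness cannot be weakened to exponential type, and says exactly what goes wrong.

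\begin{theorem}\label{T2}
Let $G$ be finite and let $S$ be any action. If $N\notin\mathbb Z$, the only solution of exponential type is zero. If $N\ge0$ is an integer, the solutions of exponential type are the finite linear combinations of the linearly independent functionals
\[
F\mapsto\Lambda_m(Fe^S),\qquad m=0,1,2,\dots,
\]
where $\Lambda_m$ is given by \eqref{Lam} below, and $\Lambda_0$ is the Haar integral.
\end{theorem}

On an infinite graph uniqueness must allow for phase transitions. For real $N$ let $F\mapsto\bar F$ be the antilinear automorphism of $\cA$ sending $W(\gamma)$ to $W(\gamma^{-1})$, and call $S$ real if $\bar S=S$.

\begin{theorem}\label{T3}
Let $N$ be a positive integer and let $S$ be real. Taking expectations is a bijection from the Gibbs measures of the $U(N)$ gauge theory on $G$ with weight $e^S$ onto the bounded solutions of \eqref{LE} satisfying $\av1=1$ and $\av{\bar FF}\ge0$ for all $F$.
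\end{theorem}

The earlier uniqueness results known to us are of three kinds. At $N=\infty$ the limiting equations have a unique solution of exponential type when the coefficients of the action are small; see \cite{CGM} for unitary matrix models and \cite{Ch} for $SO(N)$ lattice gauge theory. For $S=0$ the equations determine the Haar integrals of degree at most $N$ \cite{CM}, but beyond this degree the recursion becomes singular, at the poles found by De Wit and 't Hooft \cite{DH}. Finally, one may build the matrix size into the unknown. Thus Eynard \cite{Ey} classifies the solutions of the one-matrix loop equations among functionals on symmetric polynomials in $N$ variables. In a different direction, Bourgade and Huang \cite{BH} use loop equations to characterise local eigenvalue statistics.

The finite $N$ bootstrap \cite{KZ}, which develops \cite{AK}, likewise supplements the loop equations by trace identities, and also by positivity. Theorem \ref{T1} shows that on a finite graph, with $S$ real, neither supplement is needed for convergence. Indeed, keep the unknowns $\av M$ with $|M|\le\ell$, the equations involving only these, and the constraints $\av1=1$ and $|\av M|\le N^{n(M)}$. Every limit point of feasible values as $\ell\to\infty$ is a bounded solution, so these values converge to the true expectations.

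Section \ref{S2} removes the action and sets up a tensor notation for the collective variables. In Section \ref{S3} we derive from the loop equations a form of Schur orthogonality which has no denominators, and so remains valid at the poles. Section \ref{S4} applies it to long loops and proves Theorems \ref{T1} and \ref{T2}. Theorem \ref{T3} is proved in Section \ref{S5}. In Section \ref{S6} we return to the time dependent setting of \cite{FG} and show, under a positivity assumption, that the collective Fokker--Planck equation for unitary matrices has only matrix solutions (Theorem \ref{T4}). Orthogonal, symplectic and Hermitian matrices are not treated.

\section{Collective variables}\label{S2}

\subsection{Two reductions}\label{S2.1}
Let $S_0$ be a finite part of the action, and let $\av\cdot$ be a solution obeying one of the bounds (\ref{growth}). The weights $K^{n(M)}$ and $K^{|M|}$ are multiplicative in $M$. Hence
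\begin{equation}\label{remove}
F\mapsto\av{Fe^{-S_0}}:=\sum_{j\ge0}\frac{(-1)^j}{j!}\av{FS_0^j}
\end{equation}
converges and obeys the same bound with a new $C$. Applying (\ref{LE}) to $FS_0^j$ and summing shows that it solves the equations with action $S-S_0$. Multiplication by $e^{S_0}$ inverts this operation. We may therefore remove the whole action if $G$ is finite, and all terms containing a given edge in general.

Next, contract a spanning tree of $G$. Loops become conjugacy classes in the free group $\Gamma$ on the remaining edges, and the equations at those edges keep the form (\ref{join})--(\ref{LE}), with $a,b,w\in\Gamma$. For finite $G$, lengths change by at most a constant factor.

For finite $G$ the equations at the edges of the tree follow from the others. To see this, let $\mathcal E(u,w)$ be the operator applied to $F$ in (\ref{LE}). The definitions give
\[
\mathcal E(u^{-1},u^{-1}wu)=-\mathcal E(u,w),\qquad \sum_{u\text{ leaving }v}\mathcal E(u,w)=0 ,
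\]
the latter because the arrival and the departure at each visit to the vertex $v$ contribute opposite terms. The claim follows by removing the leaves of the tree one at a time.

\subsection{Tensor notation}
We shall calculate as though $\Gamma$ acted on a space $V$ of dimension $N$, with character $W$. To make this precise, let $I$ be a finite set, whose elements we call strands, and put
\[
\cT_I=\cA\otimes\CC[\Gamma^I\rtimes\fS_I].
\]
A group element is a permutation diagram with its lines labelled by elements of $\Gamma$. For $I\subset J$ we embed $\cT_I$ in $\cT_J$ by adding unlabelled identity lines.

The partial trace $\tr_A:\cT_I\to\cT_{I\setminus A}$ is the $\cA$-linear map which joins the output of each strand in $A$ to its input, multiplies labels along the resulting lines, and replaces a closed line with label $\gamma$ by $W(\gamma)$. The full trace is written $\Tr$. The usual rules for partial traces hold, being identities between diagrams. Thus factors not acting on $A$ can be taken outside $\tr_A$, and factors acting only on $A$ can be moved cyclically inside it.

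A block is an ordered set of strands. If $A$ and $B$ are disjoint blocks of size $d$, then $P_{AB}$ is the permutation exchanging them, and $x_A$ is a copy of $x\in\cT_{\{1,\dots,d\}}$ acting on $A$. We have
\begin{equation}\label{swap}
\tr_A(P_{AB}x_A)=\tr_A(x_AP_{AB})=x_B .
\end{equation}
For $\gamma\in\Gamma$ we abbreviate $(\gamma^{\otimes d})_A$ to $\gamma_A$.

\subsection{Young diagrams}
We use standard facts from \cite{Ma,OV}. For a Young diagram $\rho$ with $d$ boxes, $\chi^\rho$ is the irreducible character of $\fS_d$, $f^\rho$ is the number of standard tableaux, and $H_\rho=d!/f^\rho$. Similarly $f^{\nu/\rho}$ counts standard tableaux of skew shape. The content $c(\square)$ of a box is its column index minus its row index.

Young's orthogonal form gives matrix units $E_{tt'}\in\CC[\fS_d]$, indexed by pairs of standard tableaux of the same shape. Put $E_t=E_{tt}$, and let $Z_\rho$ be the sum of the $E_t$ of shape $\rho$. In $\CC[\fS_k]$, $k\ge d$, we have $E_t=\sum E_{\hat t}$, summed over the standard tableaux $\hat t$ with $k$ boxes which extend $t$. For $k=d+1$ the Jucys--Murphy element $\sum_{j\le d}(j\ k)$ acts on $E_{\hat t}$ by the content of the last box. If adding the same box to $t$ and $t'$ gives $\hat t$ and $\hat t'$, of shape $\nu$, then $E_{\hat t\hat t'}=E_{tt'}Z_\nu$.

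Define
\[
\dim_N\rho=\frac1{H_\rho}\prod_{\square\in\rho}(N+c(\square)),\qquad
\kappa(\nu/\rho)=\frac{H_\rho}{H_\nu}\prod_{\square\in\nu/\rho}(N+c(\square)).
\]
For $x\in\CC[\fS_d]$, and for $\hat t$ of shape $\nu$ extending $t$ of shape $\rho$,
\begin{equation}\label{ptr}
\Tr x=\sum_{|\rho|=d}\chi^\rho(x)\dim_N\rho,\qquad \tr_{\{d+1,\dots,k\}}E_{\hat t}=\kappa(\nu/\rho)E_t .
\end{equation}
Both identities are polynomial in $N$, and for large integer $N$ they follow from Schur--Weyl duality.

For a symmetric function $\phi$, let $\phi(\gamma)\in\cA$ be the result of substituting $W(\gamma^j)$ for the $j$-th power sum. Frobenius' formula for the Schur functions then reads $\Tr(E_t\gamma^{\otimes d})=s_\rho(\gamma)$.

The \emph{level} $m(\rho)$ is the number of boxes of content $-N$. Thus $\kappa(\nu/\rho)\ne0$ exactly when $m(\nu)=m(\rho)$. If $N\notin\mathbb Z$ all levels are zero. If $N\ge0$ is an integer and $m\ge1$, a diagram has level at least $m$ exactly when it contains the rectangle
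\begin{equation}\label{rect}
\omega_m=(m^{N+m})
\end{equation}
with $m$ columns and $N+m$ rows. We put $\omega_0=\emptyset$. In particular, positive level means more than $N$ rows.

\section{Integration over a single matrix}\label{S3}

Throughout this section $u$ is one of the free generators of $\Gamma$, and $\av\cdot$ satisfies the loop equations at $u^{\pm1}$ with $S=0$. No growth condition is assumed.

Call an element of $\cT_I$ \emph{$u$-free} if its labels and coefficients involve only the other generators. For $x,y\in\cT_I$ write
\[
x\equiv y\quad\text{if}\quad\av{\Tr((x-y)b)}=0\ \text{ for all $u$-free }b\in\cT_I .
\]
This relation is preserved by adding strands, by partial traces, and by multiplication on either side by $u$-free elements.

\subsection{Schur orthogonality}
Taking $w$ trivial in (\ref{LE}) shows that $\av M=0$ unless the letters $u$ and $u^{-1}$ occur equally often in $M$. A product of traces of words, not necessarily reduced, in which each of these letters occurs $d$ times can be written as $\Tr(Tb)$ with $b$ $u$-free. Here
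\begin{equation}\label{T}
T=T^{LR}=u_LP_{LR}u_L^{-1}=u_R^{-1}P_{LR}u_R=u_Lu_R^{-1}P_{LR},
\end{equation}
and $L,R$ are blocks of size $d$. We write $x\otimes y$ for $x_Ly_R$. For $x\in\CC[\fS_d]$ we have $x_LT=Tx_R$ and $x_RT=Tx_L$.

For a further strand $0$ put $X_0=\sum_{j\in L}(0\ j)$. The loop equations at $u$ say that
\begin{equation}\label{comm}
X_0T\equiv TX_0 .
\end{equation}
Indeed, let $b$ be a labelled permutation times a monomial. Write $\Tr(Tb)=W(w)F$, where $w$ is the word on the closed line through the strand $0$, read from that strand. Multiplying $T$ by $(0\ j)$ on the left reconnects the lines at $0$ and just before the $j$-th letter $u$. Multiplying on the right reconnects them at $0$ and just after the $j$-th letter $u^{-1}$. If the letter belongs to $w$ we get a term of (\ref{split}), and otherwise a term of (\ref{join}). Hence
\begin{equation}\label{comm2}
\Tr\big((X_0T-TX_0)b\big)=\partial_{u,w}F+\delta_u(w)F .
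\end{equation}
By (\ref{T}), the equations at $u^{-1}$ give (\ref{comm}) with $R$ in place of $L$.

For a standard tableau $t$ of shape $\rho$ define
\begin{equation}\label{Y}
T_t=(E_t)_LT(E_t)_L=(E_t)_RT(E_t)_R,\qquad Y_t=s_\rho(u^{-1})\,E_tu^{\otimes d}.
\end{equation}
For the empty tableau $Y_t=1$. If $t$ and $t'$ have the same shape, then
\begin{equation}\label{conj}
Y_{t'}=E_{t't}Y_tE_{tt'} .
\end{equation}

\begin{proposition}\label{P1}
If $t$ and $t'$ have different shapes with $d$ boxes, then $(E_t)_LT(E_{t'})_L\equiv0$. Moreover
\begin{equation}\label{schur}
T_t\equiv E_t\otimes Y_t\equiv Y_t\otimes E_t ,
\end{equation}
and consequently
\begin{equation}\label{wein}
T\equiv\sum_{|\rho|=d}\ \sum_{t,t'\text{ of shape }\rho}E_{t't}\otimes Y_tE_{tt'} .
\end{equation}
\end{proposition}

\begin{proof}
The $u$-free elements $x$ with $xT\equiv Tx$ form an algebra. It contains $X_0^n$, and therefore also $\tr_0X_0^n$. By (\ref{ptr}) the latter is a central element of $\CC[\fS_L]$, acting on the shape $\rho$ by the scalar
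\[
\sum_{\square\text{ addable to }\rho}c(\square)^n\,(N+c(\square))\,\frac{H_\rho}{H_{\rho+\square}} .
\]
The weights $H_\rho/H_{\rho+\square}$, placed at the points $c(\square)$, form Kerov's transition measure. This is a probability measure which determines $\rho$ \cite{Ke}. The scalars for $n\ge0$ determine the measure away from $-N$, and the total mass determines the rest. So different shapes are separated by some $n$, and the first assertion follows.

For (\ref{schur}), take a third block $A=(a_1,\dots,a_d)$. Let
\[
B_j=\sum_\iota\prod_{i\le j}(a_i\ \iota(i)),
\]
summed over the injections $\iota:\{1,\dots,j\}\to L$. Then $B_0=1$ and
\[
B_{j+1}=B_jX_{a_{j+1}}-\sum_{i\le j}(a_i\ a_{j+1})B_j .
\]
Permutations of $A$ commute with $T$, so induction gives $B_dT\equiv TB_d$. Now $B_d=\sum_{\sigma\in\fS_d}\sigma_L\sigma_A^{-1}P_{LA}$. With $E=E_t$, the orthogonality relations for $\fS_d$ give
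\[
E_LE_AB_dE_A=E_AB_dE_AE_L=H_\rho E_LE_AP_{LA}.
\]
Multiplying $B_dT\equiv TB_d$ on both sides by $E_LE_A$, we find that $E_AT_t^{LR}$ commutes with $P_{LA}$ modulo $\equiv$. This is the first of the relations
\begin{equation}\label{move}
E_AT_t^{LR}\equiv E_LT_t^{AR},\qquad E_AT_t^{LR}\equiv E_RT_t^{LA}.
\end{equation}
The second follows in the same way from the equations at $u^{-1}$.

Multiply the first relation on the left by $P_{AR}$ and apply $\tr_A$. By (\ref{swap}) the left side becomes $T_t^{LR}$. Since $P_{AR}T^{AR}=u_Ru_A^{-1}$, the right side becomes $E_t\otimes Y_t$. Similarly, multiplying the second relation on the right by $P_{LA}$ and applying $\tr_A$ gives $T_t\equiv Y_t\otimes E_t$.

Finally $T=\sum_{t,t'}(E_{t'})_LT(E_t)_L$. The terms with different shapes are $\equiv0$, and the others equal $(E_{t't})_LT_t(E_{tt'})_R$. This gives (\ref{wein}).
\end{proof}

For a genuine Haar matrix and a shape with at most $N$ rows, the average of $Y_t$ is $E_t/\dim_N\rho$, and (\ref{wein}) becomes the Weingarten formula of \cite{CS}. The point of Proposition \ref{P1} is that we have not divided by $\dim_N\rho$.

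\subsection{Branching}
We next compare different shapes.

\begin{proposition}\label{P2}
Let $\hat t$, of shape $\nu$ with $k$ boxes, extend $t$, of shape $\rho$ with $d$ boxes. Put $\kappa=\kappa(\nu/\rho)$. Then
\begin{equation}\label{branch}
\kappa\,E_t\otimes Y_{\hat t}\equiv Y_t\otimes E_{\hat t},\qquad \kappa\,Y_{\hat t}\equiv Y_tE_{\hat t},
\end{equation}
on $d+k$ and $k$ strands respectively. If $m(\nu)=m(\rho)$, then
\begin{equation}\label{down}
\tr_{\{d+1,\dots,k\}}Y_{\hat t}\equiv Y_t .
\end{equation}
\end{proposition}

\begin{proof}
Let $\hat L,\hat R$ be blocks of size $k$, with initial segments $L,R$ of size $d$. For blocks of size one, $\tr_LT=1$ by (\ref{swap}). Hence
\[
\tr_{\hat L\setminus L}T_{\hat t}
=(E_{\hat t})_{\hat R}\,T^{LR}\,(E_{\hat t})_{\hat R}
=(E_{\hat t})_{\hat R}\,T_t^{LR}\,(E_{\hat t})_{\hat R}
\equiv Y_t\otimes E_{\hat t},
\]
by the second form of (\ref{schur}). By the first form and (\ref{ptr}), the left side is also $\equiv\kappa E_t\otimes Y_{\hat t}$. This is the first relation. Applying $x\mapsto\tr_L(P_{LR}x)$ gives the second. Tracing the second over its last $k-d$ strands gives $\kappa$ times (\ref{down}), and $\kappa\ne0$ when the levels agree.
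\end{proof}

Relation (\ref{down}) lets us express a fixed $Y_t$ through arbitrarily long loops.

\begin{proposition}\label{P3}
Let $t$ have shape $\rho$ with $d\le k$ boxes. Let $\phi=\sum\phi_\nu s_\nu$ and $\zeta=\sum\zeta_\nu Z_\nu$, with sums over $|\nu|=k$. Suppose every $\nu\supset\rho$ with $\phi_\nu\ne0$ has the same level as $\rho$. Then
\begin{equation}\label{long}
\phi(u^{-1})\,\tr_{\{d+1,\dots,k\}}\big(\zeta E_tu^{\otimes k}\big)\equiv\Big(\sum_{\nu\supset\rho}\phi_\nu\zeta_\nu f^{\nu/\rho}\Big)Y_t .
\end{equation}
\end{proposition}

\begin{proof}
Multiply the first assertion of Proposition \ref{P1}, for blocks of size $k$, on the right by $P_{LR}$ and apply $\tr_R$. This shows that $s_\nu(u^{-1})E_{\hat t}u^{\otimes k}\equiv0$ unless $\hat t$ has shape $\nu$. Expanding $E_t=\sum E_{\hat t}$, we get
\[
\phi(u^{-1})\zeta E_tu^{\otimes k}\equiv\sum_{\nu\supset\rho}\phi_\nu\zeta_\nu\sum_{\hat t}Y_{\hat t},
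\]
where $\hat t$ runs over the $f^{\nu/\rho}$ extensions of $t$ with shape $\nu$. Now apply (\ref{down}).
\end{proof}

\section{Solution of the loop equations}\label{S4}

\subsection{Bounded solutions}\label{S4.1}
Here $G$ may be infinite. Fix a generator $u$, and use (\ref{remove}) to remove the terms of the action which contain it. It is enough to treat the new functional. Indeed, if it vanishes on an ideal of $\cA$, then so does the original one, which is recovered by multiplying by an exponential series.

\subsection*{The case $N\notin\mathbb Z$}
In this case we need only exponential type. All levels are zero, so (\ref{long}) applies with $\rho=\emptyset$, $\zeta=1$ and $\phi=p_1^k$. Since $\sum_\nu(f^\nu)^2=k!$, it gives
\[
\av{W(u^{-1})^kW(u)^kb}=k!\,\av b
\]
for every $u$-free $b\in\cA$. The left side grows at most exponentially in $k$, so $\av b=0$. Thus all $u$-free tensors are $\equiv0$. By (\ref{branch}) with $t$ empty, $Y_{\hat t}\equiv0$ for every $\hat t$. Then $T\equiv0$ by (\ref{wein}), and the functional is zero. This proves the first assertions of Theorems \ref{T1} and \ref{T2}.

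\subsection*{The case $N=0,1,2,\dots$}
The following is the main step.

\begin{proposition}\label{P4}
If the functional of Section \ref{S3} is bounded, then $Y_t\equiv0$ for every $t$ whose shape has positive level.
\end{proposition}

\begin{proof}
By (\ref{conj}) and the second relation in (\ref{branch}), it is enough to treat the rectangle $\rho=\omega_m$, $m\ge1$. Let $d=|\rho|$. For a large integer $q$, let $\mu$ be the partition with the $m$ parts $\mu_i=4^{m+1-i}q$, and let $k=|\mu|$. We take $\phi=p_\mu$, and let $\zeta$ be the average of the permutations of cycle type $\mu$. Then
\[
\phi_\nu=\chi^\nu(\mu),\qquad\zeta_\nu=\chi^\nu(\mu)/f^\nu .
\]
By the Murnaghan--Nakayama rule, $\chi^\nu(\mu)\ne0$ forces $\nu$ to be a union of $m$ border strips. A border strip meets each diagonal at most once, so $m(\nu)\le m$. Proposition \ref{P3} therefore applies. For $u$-free $b$ on the first $d$ strands it gives
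\begin{equation}\label{key}
\begin{gathered}
\big\langle p_\mu(u^{-1})\Tr(\zeta E_tu^{\otimes k}b)\big\rangle=\Sigma_q\,\av{\Tr(Y_tb)},\\
\Sigma_q=\sum_{\nu\supset\rho}\chi^\nu(\mu)^2\,\frac{f^{\nu/\rho}}{f^\nu}.
\end{gathered}
\end{equation}

Fix $b$. A permutation with $m$ cycles, multiplied by an element of $\fS_d$, has at most $m+d$ cycles. The left side of (\ref{key}) is thus the value of $\av\cdot$ on a combination of monomials in which both the number of loops and the sum of the absolute values of the coefficients are bounded independently of $q$. So it stays bounded as $q\to\infty$, and it remains to show that $\Sigma_q\to\infty$.

All terms of $\Sigma_q$ are nonnegative. Keep those $\nu$ whose Frobenius coordinates $(x_1,\dots,x_m\,|\,y_1,\dots,y_m)$ satisfy
\[
x_i+y_i+1=\mu_i,\qquad x_i,y_i\ge\mu_i/3 .
\]
Any such choice is strictly decreasing in $i$, so the number of these diagrams tends to infinity. For each of them $\chi^\nu(\mu)=\pm1$. Indeed, the only border strip of length $\mu_1$ is the whole rim, removing it deletes the pair $(x_1|y_1)$, and so on.

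We claim that $f^{\nu/\rho}/f^\nu$ is bounded away from zero on these diagrams for large $q$. If not, it tends to zero along a sequence on which $x_i/k\to\alpha_i>0$ and $y_i/k\to\beta_i>0$, with $\sum(\alpha_i+\beta_i)=1$. The theorem of Vershik and Kerov \cite{VK} states that along such a sequence
\[
\frac{f^{\nu/\rho}}{f^\nu}\to\sum_{\eta\subset\rho}s_\eta(\alpha)\,s_{\rho^{\mathsf T}/\eta^{\mathsf T}}(\beta),
\]
where $\mathsf T$ denotes the transposed diagram. The terms on the right are nonnegative, and the one with $\eta=\emptyset$ is $(\beta_1\cdots\beta_m)^{N+m}>0$. This contradiction proves the claim. Hence $\Sigma_q\to\infty$ and $\av{\Tr(Y_tb)}=0$.
\end{proof}

We can now prove Theorem \ref{T1}(a). Let $\Pi=\sum_{\sigma\in\fS_{N+1}}\operatorname{sgn}(\sigma)\sigma$, so that $\Delta=\Tr(\Pi\,\gamma_0\otimes\dots\otimes\gamma_N)$. Write each $\gamma_i$ as the unreduced word $uu^{-1}\gamma_i$, and let $M$ be a monomial. If $u$ and $u^{-1}$ do not occur equally often in $\Delta M$, then $\av{\Delta M}=0$. Otherwise
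\[
\Delta M=\Tr(\Pi\,Tb),
\]
where $b$ is $u$-free and $\Pi$ acts on the $N+1$ strands of $L$ which carry the initial letters $u$. Now substitute (\ref{wein}). Shapes with at most $N$ rows are annihilated by $\Pi$. The other shapes have positive level, and contribute zero by Proposition \ref{P4}. Hence $\av{\Delta M}=0$.

\subsection{Finite graphs}
For the rest of this section $G$ is finite and $N\ge0$ is an integer. By Section \ref{S2.1} we may take $S=0$ and work in the free group on $u_1,\dots,u_r$, $r\ge1$. Put
\begin{equation}\label{Om}
\Omega_m=s_{\omega_m}(u_1u_2\cdots u_r)\prod_{i=1}^rs_{\omega_m}(u_i^{-1}),\qquad m\ge0 .
\end{equation}

\begin{proposition}\label{P5}
Every solution is determined by the numbers $\av{\Omega_m}$. For a bounded solution they vanish when $m\ge1$. For a solution of exponential type they vanish when $m$ is large.
\end{proposition}

\begin{proof}
Let $T^{(i)}$ and $Y^{(i)}_t$ be formed from $u_i$. Any relation of Section \ref{S3} for $u_i$ can be used inside $\av{\Tr(\cdots)}$, provided the remaining factors involve only the other generators. Fix standard tableaux $t_m$ of shape $\omega_m$, each extending the previous one.

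A monomial with nonzero average has the form $\Tr(b\,T^{(1)}\otimes\dots\otimes T^{(r)})$, with $b$ a permutation. For each $i$ in turn, apply (\ref{wein}), then (\ref{conj}), and then the second relation in (\ref{branch}), which reduces a shape to the rectangle of the same level. The average becomes a linear combination of averages of
\[
\Tr\big(b'\,Y^{(1)}_{t_{m_1}}\otimes\dots\otimes Y^{(r)}_{t_{m_r}}\big),
\]
where $b'$ lies in the group algebra of a symmetric group. Neither $b'$ nor the coefficients depend on the solution.

If $m_i<m_j$ for some $i,j$, this average vanishes. For $Y^{(j)}_{t_{m_j}}$ has the factor $E_{t_{m_j}}$, and $Y^{(i)}_{t_{m_i}}\otimes E_{t_{m_j}}\equiv0$ by the first relation in (\ref{branch}), in which now $\kappa=0$.

If all $m_i$ equal $m$, then (\ref{schur}) lets us move each $Y^{(i)}_{t_m}$ onto the first block. Tracing out the other strands leaves $\Tr(b''Y^{(1)}_{t_m}\cdots Y^{(r)}_{t_m})$, with $b''\in\CC[\fS_{|\omega_m|}]$. Since $E_{t_m}b''E_{t_m}$ is a multiple of $E_{t_m}$, this is a multiple of
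\[
\Tr\big(Y^{(1)}_{t_m}\cdots Y^{(r)}_{t_m}\big)=\Omega_m .
\]
The first assertion follows, and so does the second by Proposition \ref{P4}.

For the third, let $m\ge1$ and $d=|\omega_m|$. Apply (\ref{long}) with $u=u_1$, $\zeta=1$ and $\phi=s_\nu$, where $\nu=(m^q)$ and $k=mq$:
\[
s_\nu(u^{-1})W(u)^{k-d}E_{t_m}u^{\otimes d}\equiv f^{\nu/\omega_m}Y_{t_m}.
\]
The coefficients of $s_\nu$ in the power sum basis have absolute sum $\frac1{k!}\sum_\sigma|\chi^\nu(\sigma)|\le1$. So the left side, paired with a fixed $u$-free element, is $O(K^{2k})$. The shape $\nu/\omega_m$ is a rectangle with $m$ columns, and the hook formula gives $f^{\nu/\omega_m}=m^{k}e^{o(k)}$. Hence $Y_{t_m}\equiv0$ once $m>K^2$.
\end{proof}

The Haar integral is a bounded solution, and $\Omega_0=1$. Every bounded solution is therefore a multiple of it. This completes the proof of Theorem \ref{T1}.

\subsection{The additional solutions}
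It remains to construct one solution for each level. Let $z$ be an indeterminate, and let $\Tr_z$ be the trace on permutations which gives each cycle the value $z$. Put
\[
Q_\rho=\sum_{t,t'\text{ of shape }\rho}E_{t't}\otimes E_{tt'}=\frac1{H_\rho}\sum_\sigma Z_\rho\sigma\otimes\sigma^{-1}.
\]
Let $M$ be a product of traces of words, not necessarily reduced. If some $u_i$ and $u_i^{-1}$ do not occur equally often, set $\Lambda_m(M)=0$. Otherwise write $M=\Tr(b\,T^{(1)}\otimes\dots\otimes T^{(r)})$, where $b$ is a permutation, possibly involving further unlabelled strands. With $d_i$ the number of letters $u_i$, set
\begin{equation}\label{Lam}
\Lambda_m(M)=\lim_{z\to N}(z-N)^{(r-1)m}\sum_{\substack{|\rho_i|=d_i\\ m(\rho_i)\le m}}\frac{\Tr_z(b\,Q_{\rho_1}\otimes\dots\otimes Q_{\rho_r})}{\dim_z\rho_1\cdots\dim_z\rho_r}.
\end{equation}
Like $T$, the element $Q_\rho$ satisfies $x_LQ_\rho=Q_\rho x_R$ and $x_RQ_\rho=Q_\rho x_L$. So each term is independent of the way in which the letters are numbered.

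\begin{proposition}\label{P6}
Formula \eqref{Lam} defines a solution of exponential type with $S=0$. It satisfies $\Lambda_m(\Omega_m)\ne0$, and $\Lambda_m(\Omega_n)=0$ for $n>m$.
\end{proposition}

\begin{proof}
\emph{The limit exists.} If an expression under $\Tr_z$ has a factor $Z_\nu$ on some block, then its trace is divisible by $\dim_z\nu$. To see this, trace out the other strands and use (\ref{ptr}). Also $\dim_z\nu$ vanishes at $z=N$ to order exactly $m(\nu)$. A term of (\ref{Lam}) therefore has a pole of order at most
\begin{equation}\label{pole}
\sum_im(\rho_i)-\max_im(\rho_i)\le(r-1)m .
\end{equation}

\emph{The value depends only on the loops.} An empty word contributes a factor $z$, which tends to $N$. Inserting $u_i^{-1}u_i$ into a word amounts to adding one strand to each of the blocks $L,R$ of $T^{(i)}$ and tracing over the new strand of $L$. Call this partial trace $\tr$. By (\ref{ptr}), with $z$ in place of $N$,
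\[
\frac{\tr Q_\nu}{\dim_z\nu}=\sum_{\rho=\nu-\square}\frac{Q_\rho}{\dim_z\rho}\,(Z_\nu)_{\hat R},
\]
where $\hat R$ is the enlarged block. Summing over $\nu$ gives
\[
\sum_{m(\nu)\le m}\frac{\tr Q_\nu}{\dim_z\nu}
=\sum_{m(\rho)\le m}\frac{Q_\rho}{\dim_z\rho}\Big(1-\sum_{\substack{\nu=\rho+\square\\ m(\nu)=m+1}}(Z_\nu)_{\hat R}\Big).
\]
The term $1$ reproduces (\ref{Lam}) for the original words. In each other term the numerator vanishes to order at least $m+1$, and the denominator to order at most $rm$. These terms disappear in the limit. The insertion of $u_iu_i^{-1}$ is treated by exchanging $L$ and $R$.

\emph{The loop equations hold.} By (\ref{comm2}) it is enough to note that $Q_\rho$ commutes with $X_0$, and with its analogue for $R$.

\emph{The values on $\Omega_n$.} We have $Y_t=\tr_R(T_tP_{LR})$. If $t$ has shape $\rho$, the substitution made in (\ref{Lam}) replaces this by $E_t/\dim_z\rho$ when $m(\rho)\le m$, and by zero otherwise. So $\Lambda_m(\Omega_n)=0$ for $n>m$, while
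\[
\Lambda_m(\Omega_m)=\lim_{z\to N}(z-N)^{(r-1)m}(\dim_z\omega_m)^{1-r}\ne0 .
\]

\emph{The growth.} Put $B=N+2m+1$. A diagram $\nu$ of level at most $m$ is covered by its first $N+m$ rows and first $m$ columns. Hence $f^\nu\le B^{|\nu|}$, and each diagonal contains at most $B$ boxes. The $j$-th smallest of the nonzero numbers $|N+c(\square)|$ then lies between $j/(2B)$ and $N+m+j$. Let $\dim'\nu$ be $\dim_N\nu$ with its zero factors omitted. Since $H_\nu=|\nu|!/f^\nu$, there is a constant $B_1=B_1(N,m)$ with
\[
B_1^{-|\nu|}\le|\dim'\nu|\le B_1^{|\nu|}.
\]

Write $M$ in reduced form, with no further strands, so that $x=b\,Q_{\rho_1}\otimes\dots\otimes Q_{\rho_r}$ lies in $\CC[\fS_{|M|}]$. By (\ref{pole}), a term survives the limit only if all the $\rho_i$ have a common level $j\le m$, with $j=m$ if $r\ge2$. Also $\chi^\nu(x)=0$ unless $\nu\supset\rho_1$. By (\ref{ptr}) the term thus contributes
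\[
\frac1{\dim'\rho_1\cdots\dim'\rho_r}\sum_{|\nu|=|M|,\ m(\nu)=j}\chi^\nu(x)\dim'\nu .
\]
In an irreducible representation of $\fS_d\times\fS_d$, the element $Q_\rho$ is either zero or the flip of the two factors. So $x$ has norm at most one in every unitary representation, and $|\chi^\nu(x)|\le f^\nu$. There are at most $2^n$ diagrams with $n$ boxes. Together these bounds give $|\Lambda_m(M)|\le K^{|M|}$ for some $K$.
\end{proof}

The matrix $(\Lambda_m(\Omega_n))$ is triangular with nonzero diagonal. By Proposition \ref{P5}, the $\Lambda_m$ therefore form a basis of the solutions of exponential type. Since $\Lambda_0(1)=1$, the same proposition identifies $\Lambda_0$ with the Haar integral. Restoring the action proves Theorem \ref{T2}.

As an illustration, for $r=1$ formula (\ref{Lam}) reads
\[
\Lambda_m\big(s_\rho(u)s_\nu(u^{-1})\big)=
\begin{cases}1,&\rho=\nu\text{ and }m(\rho)\le m,\\0,&\text{otherwise.}\end{cases}
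\]
Expanding $p_k$ in hooks, we recover (\ref{min}) for $m=0$, and the unbounded value $k$ for $m\ge1$.

The diagrams of level at most $m$ are those which label the polynomial representations of the supergroup $GL(N+m|m)$ \cite{BR}. Dividing a trace by its order of vanishing, as in (\ref{Lam}), is a known way of constructing modified traces; see \cite{HW}. This suggests viewing $\Lambda_m$ as a renormalised supergroup integral, although we neither prove nor use such an interpretation.

\section{Gibbs states}\label{S5}

We now prove Theorem \ref{T3}. Let $\mathcal X$ be the compact space of assignments of $U(N)$ matrices to the edges of $G$. For a finite set $I$ of edges, let $S_I$ be the sum of the terms of $S$ which involve $I$. A probability measure $\mathbb P$ on $\mathcal X$ is a Gibbs measure if, for every $I$, the measure $e^{-S_I}\mathbb P$ is the product of Haar measure in the variables of $I$ and a measure in the other variables.

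The expectation of a Gibbs measure is bounded and positive, and it solves (\ref{LE}) by integration by parts. Taking $I$ to be the edges at a vertex shows that a Gibbs measure is gauge invariant. Unitary representations of $\Gamma$ with the same character are unitarily equivalent, so the traces separate gauge orbits. By the Stone--Weierstrass theorem, a Gibbs measure is determined by its expectations on $\cA$.

Conversely, let $\av\cdot$ be as in the theorem, and write $|F|^2=\bar FF$. Iterating the Cauchy--Schwarz inequality gives
\[
\av{|W(\gamma)F|^2}\le\av{|W(\gamma)|^{2^{j+1}}|F|^2}^{2^{-j}}\av{|F|^2}^{1-2^{-j}} .
\]
Letting $j\to\infty$, we see that multiplication by $W(\gamma)$ has norm at most $K$ for the form $\av{\bar FF'}$. These operators are normal and commute. By the spectral theorem, $\av\cdot$ is the expectation for a random bounded class function $W:\Gamma\to\CC$ with $W(1)=N$. Theorem \ref{T1}(a) gives $\av{|\Delta|^2}=0$, so almost surely all the trace identities hold.

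A class function with $W(1)=N$ which satisfies these identities is the character of a semisimple representation $\Gamma\to GL_N(\CC)$ \cite{Ta,Pr}. The trace form is nondegenerate on the algebra spanned by the image. As $W$ is bounded, the image is therefore bounded, and the representation is equivalent to a unitary one. The traces embed the compact space of gauge orbits in a product of copies of $\CC$, and we have shown that $W$ almost surely lies in the image. Its law thus lifts to a gauge invariant probability measure $\mathbb P$ on $\mathcal X$.

To see that $\mathbb P$ is a Gibbs measure, fix an edge $u$ with initial vertex $v$. Let $\partial_{ij}$ be the complexified derivative along left multiplication of $U_u$ by the $(i,j)$ matrix unit. For a matrix valued polynomial $\Phi$ in the entries of the edge matrices and their adjoints, consider
\begin{equation}\label{ibp}
\int\sum_{i,j}\big(\partial_{ij}\Phi_{ij}+\Phi_{ij}\partial_{ij}S\big)\,d\mathbb P .
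\end{equation}
This is unchanged if $\Phi$ is averaged over the gauge group so as to transform by conjugation at $v$. After averaging, $\Tr(\Phi Z)$ is an invariant which is linear in an auxiliary matrix $Z$ placed at $v$. Polynomial invariants of matrices on a quiver are generated by traces along closed paths \cite{LP}. Hence $\Phi$ is a finite sum of terms $F\,w$, with $F\in\cA$ and $w$ the product along a closed path at $v$. For each such term, (\ref{ibp}) vanishes by (\ref{LE}).

So (\ref{ibp}) vanishes for all polynomial $\Phi$, and by approximation for all smooth $\Phi$ depending on finitely many edges. If $u\in I$, this says that $e^{-S_I}\mathbb P$ is invariant under left translation of $U_u$. As this holds for every $u\in I$, the measure $\mathbb P$ is Gibbs. Theorem \ref{T3} is proved.

\section{Spectral evolution}\label{S6}

Finally we turn to the time dependent problem. Let $G$ have one vertex and edges $u_1,\dots,u_r$, let $N>0$ be real, and let $S$ be real. Extend $W$ to an $\cA$-linear trace $\Tr$ on $\cA\otimes\CC[\Gamma]$, and define a gradient and a divergence by
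\begin{gather*}
\nabla_uW(\gamma)=\sum_{\gamma=aub}uba-\sum_{\gamma=au^{-1}b}bau^{-1},\\
\operatorname{div}_u(Fw)=\partial_{u,w}F+\delta_u(w)F .
\end{gather*}
The gradient is extended by the Leibniz rule, so that $\partial_{u,w}F=\Tr(w\nabla_uF)$. The collective Fokker--Planck equation is the hierarchy
\begin{equation}\label{FP}
\begin{gathered}
\frac d{d\tau}\av F_\tau=\av{\cL F}_\tau,\\
\cL F=-\sum_{i=1}^r\big(\operatorname{div}_{u_i}\nabla_{u_i}F+\Tr(\nabla_{u_i}S\,\nabla_{u_i}F)\big).
\end{gathered}
\end{equation}
On $N\times N$ matrices, $\cL$ is the generator of the Langevin diffusion on $U(N)^r$ with stationary weight $e^S$. For $r=1$ and $S=0$ the eigenvalues perform circular Dyson Brownian motion with $\beta=2$ \cite{Dy}, up to the unit of time. Its large $N$ limit is the Burgers equation of \cite[\S4.1]{FG}, which can be started from any spectral density. At finite $N$ the situation is quite different.

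Call a functional a \emph{state} if $\av1=1$ and
\begin{equation}\label{pos}
\sum_{i,j}\av{\bar F_iF_j\,W(\gamma_i^{-1}\gamma_j)}\ge0
\end{equation}
for all finite families $F_i\in\cA$, $\gamma_i\in\Gamma$. For $r=1$, a state is the law of a random positive measure of mass $N$ on the circle.

\begin{theorem}\label{T4}
Let $N>0$, let $S$ be real, and let $\av\cdot_\tau$, $0\le\tau\le\tau_0$, be states satisfying \eqref{FP}, where $\tau_0>0$. Then $N$ is an integer, and $\av\cdot_\tau$ is the expectation at time $\tau$ for the Langevin diffusion on $U(N)^r$, started from some initial law.
\end{theorem}

\begin{proof}
Taking the two group elements $1$ and $\gamma$ in (\ref{pos}) shows that multiplication by $\operatorname{Re}(\theta W(\gamma))$, $|\theta|=1$, has norm at most $N$. As in Section \ref{S5}, a state is thus the expectation for a random class function with $|W|\le N$. By (\ref{pos}) this function is almost surely positive definite. Put $(Fw)^*=\bar Fw^{-1}$ and $\|P\|^2=\Tr(P^*P)$. The definitions give $\nabla_u\bar F=-(\nabla_uF)^*$ and
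\begin{equation}\label{carre}
\cL|F|^2=2\operatorname{Re}(\bar F\cL F)+2\sum_i\|\nabla_{u_i}F\|^2 .
\end{equation}

Let $u=u_1$, and let $e_k=e_k(u)$ be the elementary symmetric functions. There is a random positive measure $\xi$ of mass $N$ on the unit circle with moments $W(u^j)$. For $|z|<1$,
\begin{equation}\label{charp}
h(z):=\sum_{k\ge0}(-z)^ke_k=\exp\int\log(1-zx)\,d\xi(x).
\end{equation}
Comparison with $(1-z)^{-N}$ gives $|e_k|=O(k^N)$. We also have
\[
\operatorname{div}_u\nabla_ue_k=k(N+1-k)e_k,\qquad\nabla_ue_k=\sum_{j=1}^k(-1)^{j-1}e_{k-j}u^j .
\]
The first identity is polynomial in $N$, and for integer $N\ge k$ it gives the Casimir eigenvalue of the $k$-th exterior power. The second follows from (\ref{charp}).

Since $\|\nabla_uS\|$ is bounded, (\ref{carre}) and the Cauchy--Schwarz inequality give, for large $k$,
\[
\frac d{d\tau}\av{|e_k|^2}_\tau\ge k^2\av{|e_k|^2}_\tau+\av{\|\nabla_ue_k\|^2}_\tau .
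\]
Multiply by $e^{-k^2\tau}$ and integrate up to $\tau_0$. For $\tau_1<\tau_0$ it follows that
\[
\int_0^{\tau_1}\av{|e_k|^2+\|\nabla_ue_k\|^2}_\tau\,d\tau=O\big(k^{2N}e^{-k^2(\tau_0-\tau_1)}\big).
\]
Hence for almost every $\tau$, almost surely, $\sum_kk^k(|e_k|^2+\|\nabla_ue_k\|^2)<\infty$. Then $h$ is entire, and
\[
\int|h(1/x)|^2\,d\xi(x)=\lim_{k\to\infty}\|\nabla_ue_k\|^2=0 .
\]
As $h(0)=1$, the measure $\xi$ is carried by finitely many points. By (\ref{charp}), $h$ can be entire only if their masses are integers. So $N$ is an integer and $e_{N+1}=0$.

Let $\mathcal J$ be the ideal of those $F$ with $\av{|F|^2}_\tau=0$ for all $\tau\in[0,\tau_0]$. By continuity in $\tau$, it contains $\Delta(u,\dots,u)=(N+1)!\,e_{N+1}$. If $F\in\mathcal J$, then (\ref{FP}) and (\ref{carre}) give $\av{\|\nabla_uF\|^2}_\tau=0$, and so $\partial_{u,w}F\in\mathcal J$ for every $w$.

Suppose that $j\le N$ and that $\Delta(\gamma_1,\dots,\gamma_j,u,\dots,u)\in\mathcal J$ for all $\gamma_1,\dots,\gamma_j$. Apply $\partial_{u,w}$ with $w=\gamma_{j+1}u^{-1}$. The terms in which one of the first $j$ arguments is differentiated lie in $\mathcal J$ by hypothesis. The rest is
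\[
(N+1-j)\,\Delta(\gamma_1,\dots,\gamma_{j+1},u,\dots,u).
\]
By induction, $\mathcal J$ contains every $\Delta(\gamma_0,\dots,\gamma_N)$.

As in Section \ref{S5}, $\av\cdot_\tau$ is now the expectation for a conjugation invariant probability measure $\mathbb P_\tau$ on $U(N)^r$. The integrated form of (\ref{FP}) holds for invariant polynomials. It extends to all polynomials by averaging, and to smooth functions by approximation. Thus $\mathbb P_\tau$ is a weak solution of the Fokker--Planck equation of a smooth nondegenerate diffusion on a compact manifold. Such a solution is determined by $\mathbb P_0$, and is the law of the diffusion.
\end{proof}

In particular, at finite $N$ no solution of (\ref{FP}) in states can start from a continuous spectral density. For independent Brownian particles the corresponding phenomenon, that the Dean--Kawasaki equation has only particle solutions, was discovered by Konarovskyi, Lehmann and von Renesse \cite{KLR}. Theorem \ref{T4} is a counterpart for noncommuting matrices. Unlike Theorems \ref{T1} and \ref{T2}, its proof relies on positivity.

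\end{document}
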